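# A Short Proof of the Learning Rates of Importance-Weighted Least-Squares under Covariate and Target Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Gogolashvili [2022] obtained high-probability learning rates for importance weighted kernel ridge regression (IW-KRR) under covariate shift and under target shift, allowing unbounded weights and a misspecified model. We give a short, self-contained proof of these bounds, with the same regularization parameter and a smaller constant. It consists of one identity and one deviation bound for a mean of rank-one operators, and the deviation bound is proved by elementary calculus. The empirical covariance operator is never inverted. The proof covers the smoothness range $1/2\le r\le 1$; for $r>1$ the stated bounds are false. The same argument applies to incorrect weights. There the published bias terms need a correction, which we provide together with a counterexample.

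## 1 Introduction

When training and test data follow different laws, one can weight each training loss by the likelihood ratio of the two [Shimodaira, 2000]. This removes the bias of the empirical risk, but large weights increase its variance [Cortes et al., 2010; Ma et al., 2023]. For kernel ridge regression, this trade-off is quantified by Theorems 4 and 5 of [Gogolashvili, 2022], cited below as [G]. They give the rate $n^{-r/(2r+s+q(1-s))}$ under covariate shift and $n^{-r/(2r+s)}$ under target shift. Here $r$ measures smoothness, $s$ capacity, and $q$ the tails of the weights.

The proof in [G] follows the operator method of Smale and Zhou [2007] and Caponnetto and De Vito [2007]. It splits the error at the population ridge solution, controls the inverse of the regularized empirical covariance by a Neumann series, and applies a quoted Bernstein inequality to three different random quantities. The revised version [Gogolashvili, 2026] keeps this scheme. Operator methods also underlie the extensions in [Gogolashvili et al., 2023; Fan et al., 2025; Liu and Guo, 2026].

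Two simplifications are known for the unweighted problem. Lin et al. [2017] replace the Neumann series by a second-order resolvent identity, but still estimate the noise and the covariance separately. Mourtada and Rosasco [2022] avoid concentration by using exchangeability and operator convexity. Their bound holds in expectation, assumes a well-specified model, and does not improve beyond $r=1/2$, so it does not give the theorems of [G].

Our proof uses no empirical inverse, no population ridge solution and no union bound. With $T$ the test covariance operator and $M$ a bound on the outputs, the first-order condition for the estimator $\hat f$ can be written as

$$(T+\lambda)^{1/2}(\hat f-f_{\mathcal H})=\Delta(\hat f,M)-\lambda(T+\lambda)^{-1/2}f_{\mathcal H}.$$

Here $f_{\mathcal H}$ is the target, and $\Delta$ is a centered mean of rank-one operators acting on $\mathcal H\oplus\mathbb R$. An error of order $\lambda^r$ calls for $\|\Delta\|\le\lambda^r/2$. Since $r\ge1/2$, this same bound is small enough to absorb the dependence of the right side on $\hat f$ into the left side. Thus one event controls both the noise and the random design.

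Several ingredients are borrowed:

- Linearizing a penalized estimating equation with the population operator and absorbing the remainder is classical for splines [Cox and O'Sullivan, 1990; Shang and Cheng, 2013].
- Normalizing the covariance deviation on one side only appears in [Lin et al., 2017].
- Appending the response to the feature vector is customary in sketched least squares [Woodruff, 2014].
- Proposition 5 is a variant of the smooth-potential argument of Pinelis [1994].
- The use of Hölder's inequality on the weights comes from [G].

Our contribution is the reduction to a single event (Proposition 6) and the resulting short proof.

Section 2 fixes notation, and Section 3 states the bounds for IW-KRR. Section 4 treats incorrect weights. Section 5 gives the counterexamples. All proofs are in Section 7.

## 2 The learning problem under distribution shift

Let $\rho^{tr}$ and $\rho^{te}\ll\rho^{tr}$ be probability measures on $Z=X\times[-M,M]$, where $M>0$, and put $w=d\rho^{te}/d\rho^{tr}$. We observe independent pairs $z_i=(x_i,y_i)$, $1\le i\le n$, with law $\rho^{tr}$. There are two settings.

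(i) **Covariate shift.** The law of $y$ given $x$ is shared, so $w=w_X(x)$.

(ii) **Target shift.** The law of $x$ given $y$ is shared, so $w=w_Y(y)$.

Let $\mathcal H$ be a separable reproducing kernel Hilbert space with a measurable kernel $K$ satisfying $K(x,x)\le1$. Write $K_x=K(\cdot,x)$, so that $f(x)=\langle f,K_x\rangle$. The target $f_{\mathcal H}$ is the projection of the regression function $f_{\rho^{te}}(x)=\int y\,d\rho^{te}(y|x)$ onto the closure of $\mathcal H$ in $L^2(\rho_X^{te})$. We do not assume that $f_{\mathcal H}=f_{\rho^{te}}$.

### 2.1 Notation and Operators

Unmarked norms and inner products of functions are those of $\mathcal H$. Let $J:\mathcal H\to L^2(\rho_X^{te})$ be the canonical map. The covariance and integral operators are

$$T=J^*J=\int K_x\otimes K_x\,d\rho_X^{te}(x),\qquad L=JJ^*.$$

We have $\|T\|\le\operatorname{Tr}T\le1$ and

$$\|(T+\lambda)^{1/2}f\|^2=\|f\|_{\rho_X^{te}}^2+\lambda\|f\|^2. \tag{1}$$

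The effective dimension is $\mathcal N(\lambda)=\operatorname{Tr}[T(T+\lambda)^{-1}]$.

### 2.2 The weighted algorithm

Let $v=d\rho'/d\rho^{tr}$ for a probability measure $\rho'\ll\rho^{tr}$, and let $\lambda>0$. Weighted kernel ridge regression (W-KRR) returns

$$\hat f=\arg\min_{f\in\mathcal H}\ \frac1n\sum_{i=1}^n v(z_i)(f(x_i)-y_i)^2+\lambda\|f\|^2 .$$

IW-KRR is the case $v=w$. The objective is continuous and strongly convex, so it has a unique minimizer. Setting its gradient to zero gives

$$\frac1n\sum_{i=1}^n v(z_i)\bigl(y_i-\hat f(x_i)\bigr)K_{x_i}=\lambda\hat f. \tag{2}$$

## 3 Learning Guarantees for IW-KRR

The first two assumptions are used for both shifts.

**Assumption 1.** For some $r\in[1/2,1]$ and $R>0$, we have $f_{\mathcal H}=L^rh$ with $\|h\|_{\rho_X^{te}}\le R$.

The polar decomposition $J=UT^{1/2}$ gives $L^r=UT^rU^*=JT^{r-1/2}U^*$. We therefore identify $f_{\mathcal H}$ with an element of $\mathcal H$ of the form

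$$T^{r-1/2}u,\qquad \|u\|\le R. \tag{3}$$

The theorems of [G] are printed for all $r\ge1/2$. Their proof uses $r\le1$, the revised version assumes it, and Section 5 shows that it is necessary.

**Assumption 2.** For some $s\in[0,1]$, the constant $E_s:=1\vee\sup_{0<\lambda\le1}\sqrt{\mathcal N(\lambda)\lambda^s}$ is finite.

### 3.1 Importance Weighting under Covariate Shift

**Assumption 3.** There are $q\in[0,1]$ and $W_X,\sigma_X>0$ such that, for every integer $m\ge2$,

$$\Bigl(\int w_X^{(m-1)/q}\,d\rho_X^{te}\Bigr)^q\le\tfrac12\,m!\,W_X^{m-2}\sigma_X^2 .$$

For $q=0$ the left side means the essential supremum of $w_X^{m-1}$.

**Theorem 1** (IW-KRR under Covariate Shift; [G, Theorem 4]). *Assume covariate shift and Assumptions 1, 2 and 3. Let $\delta\in(0,1)$ and $a=s+q(1-s)$, and suppose that*

$$\lambda=\left(\frac{8E_s(\sqrt{W_X}+\sigma_X)\log(6/\delta)}{\sqrt n}\right)^{\frac{2}{2r+a}}\le1 .$$

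*Then, with probability greater than $1-\delta$,*

$$\|\hat f-f_{\mathcal H}\|_{\rho_X^{te}}\le(M+3R)\left(\frac{8E_s(\sqrt{W_X}+\sigma_X)\log(6/\delta)}{\sqrt n}\right)^{\frac{2r}{2r+a}} .$$

### 3.2 Importance Weighting under Target Shift

**Assumption 4.** There are $W_Y,\sigma_Y>0$ such that, for $\rho_X^{te}$-almost every $x$ and every integer $m\ge2$,

$$\int w_Y^{m-1}(y)\,d\rho^{te}(y|x)\le\tfrac12\,m!\,W_Y^{m-2}\sigma_Y^2 .$$

**Theorem 2** (IW-KRR under Target Shift; [G, Theorem 5]). *Assume target shift and Assumptions 1, 2 and 4. Let $\delta\in(0,1)$, and suppose that*

$$\lambda=\left(\frac{8E_s(\sqrt{W_Y}+\sigma_Y)\log(6/\delta)}{\sqrt n}\right)^{\frac{2}{2r+s}}\le1 .$$

*Then, with probability greater than $1-\delta$,*

$$\|\hat f-f_{\mathcal H}\|_{\rho_X^{te}}\le(M+3R)\left(\frac{8E_s(\sqrt{W_Y}+\sigma_Y)\log(6/\delta)}{\sqrt n}\right)^{\frac{2r}{2r+s}} .$$

Three comments apply to both theorems.

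First, [G] has the larger constant $3(M+R)$ and the stronger restriction $\lambda\le\|T\|$.

Second, the proof bounds the whole norm (1). Hence $\|\hat f-f_{\mathcal H}\|\le(M+3R)\lambda^{r-1/2}$ on the same event.

Third, the proof works for every larger $\lambda\le1$. If the source condition holds with $r>1$, it also holds with exponent $1$. The printed choice of $\lambda$ then gives the error bound $(M+3R)\lambda$, whose order cannot be improved.

## 4 Effect of Incorrect Weights

Now let $v=d\rho'/d\rho^{tr}$ be a general weight. Let $T'$ be the covariance operator of $\rho'_X$. Let $f'_{\mathcal H}$ be the projection of the regression function $f_{\rho'}$ onto the closure of $\mathcal H$ in $L^2(\rho'_X)$. As in the proofs of [G], the two measures are compared through a number $D\ge1$ such that

$$T+\lambda\preceq D\,(T'+\lambda). \tag{4}$$

For example, (4) holds if $\rho_X^{te}\le D\rho'_X$.

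### 4.1 W-KRR under Covariate Shift

**Assumption 5.** The weight is $v=v_X(x)$. Assumptions 2 and 3 hold for $(\rho'_X,v_X)$ in place of $(\rho_X^{te},w_X)$, with constants $s',E',q',V_X,\gamma_X$.

**Theorem 3** (W-KRR under Covariate Shift). *Assume covariate shift and Assumptions 1 and 5. Let $\delta\in(0,1)$ and $a'=s'+q'(1-s')$. Suppose that*

$$\lambda=\left(\frac{8E'(\sqrt{V_X}+\gamma_X)\log(6/\delta)}{\sqrt n}\right)^{\frac{2}{2r+a'}}\le1$$

*and that (4) holds. Then, with probability greater than $1-\delta$,*

$$\|\hat f-f_{\mathcal H}\|_{\rho_X^{te}}\le D(M+3R)\lambda^r+2\sqrt D\,\|f'_{\mathcal H}-f_{\mathcal H}\|_{\rho'_X}. \tag{5}$$

*If Assumption 1 is replaced by the condition that $f'_{\mathcal H}$ has the form (3), then with the same probability*

$$\|\hat f-f_{\mathcal H}\|_{\rho_X^{te}}\le D(M+3R)\lambda^r+\|f'_{\mathcal H}-f_{\mathcal H}\|_{\rho_X^{te}}. \tag{6}$$

The idea of placing the smoothness assumption on $f'_{\mathcal H}$ is from [Gogolashvili et al., 2023].

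### 4.2 W-KRR under Target Shift

We use the moment condition in the form given in [Gogolashvili, 2026].

**Assumption 6.** The weight is $v=v_Y(y)$, and $w_Y>0$. There are $V_Y,\gamma_Y>0$ such that, for all $x$ and all integers $m\ge2$,

$$\int\frac{v_Y^m}{w_Y}\,d\rho^{te}(y|x)\le\tfrac12\,m!\,V_Y^{m-2}\gamma_Y^2 .$$

Moreover, $\psi(x):=\int(v_Y/w_Y)\,d\rho^{te}(y|x)$ has a positive infimum.

**Theorem 4** (W-KRR under Target Shift). *Assume target shift and Assumptions 1, 2 and 6. Let $\delta\in(0,1)$ and $D=\max\{1,1/\inf\psi\}$, and suppose that*

$$\lambda=\left(\frac{8DE_s(\sqrt{V_Y}+\gamma_Y)\log(6/\delta)}{\sqrt n}\right)^{\frac{2}{2r+s}}\le1 .$$

*Then (5) holds with probability greater than $1-\delta$. So does (6), if Assumption 1 is replaced as in Theorem 3.*

For $v=w$ we can take $D=1$, and Theorems 3 and 4 reduce to Theorems 1 and 2. For other weights they differ from Theorems 6 and 7 of [G]. Those theorems assume smoothness of $f_{\mathcal H}$ only, and their bias terms are, respectively,

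$$4\|f'_{\mathcal H}-f_{\mathcal H}\|_{\rho_X^{te}}\qquad\text{and}\qquad4\|f_{\rho'}-f_{\rho^{te}}\|_{\rho_X^{te}}. \tag{7}$$

Their derivation, in the estimate of the "II term", uses an operator norm on $\mathcal H$ as an operator norm on $L^2(\rho_X^{te})$. The next section shows that the resulting statements fail.

## 5 Examples

**The restriction $r\le1$.** Let $X$ be a single point, with $K=1$, $y=1$ and no shift. The assumptions of Section 3 hold for every $r\ge1/2$, with $M$, $R$, $E_s$ and the weight constants equal to $1$. The estimator is $\hat f=1/(1+\lambda)$. Its error $\lambda/(1+\lambda)$ is not $O(\lambda^r)$ when $r>1$.

**The bias terms (7).** We show that neither term can be combined with a remainder $C\lambda^r$ in which $C$ depends only on $M$, $R$ and an upper bound for $D$. The constants obtained in [G] are of this kind.

Let $X=\{-1,0,1\}$, and let $\mathcal H$ be the affine functions on $X$ with

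$$\|f\|^2=f(1)^2+nf(-1)^2 .$$

Then $K(x,x)\le1$. The bounds are nonasymptotic, so the example may depend on $n$.

Under $\rho^{tr}$, let $y$ be uniform on $\{-1,0,1\}$. If $y\ne0$, set $x=y$. If $y=0$, let $x$ equal $-1,0,1$ with probabilities $\alpha,1-2\alpha,\alpha$. Take $v=1$, $r=1/2$, $s=s'=1$ and $M=R=1$. Then $f'_{\mathcal H}(x)=f_{\rho'}(x)=x/(1+\alpha)$. In both cases below, the prescribed $\lambda$ has order $n^{-1/2}$ for fixed $\delta$, and it is eventually smaller than $\|T\|$ and $\|T'\|$.

Comparing the objective at $\hat f$ and at $0$ gives $\lambda\|\hat f\|^2\le1$, so $\hat f(-1)\to0$. Since $f(0)=(f(1)+f(-1))/2$, differentiating the objective in $f(1)$ gives

$$\frac1n\sum_{i:\,x_i=1}\bigl(\hat f(1)-y_i\bigr)+\frac1{2n}\sum_{i:\,x_i=0}\hat f(0)+\lambda\hat f(1)=0 .$$

By the law of large numbers, $\hat f(1)\to4/(5+2\alpha)$ and $\hat f(0)\to2/(5+2\alpha)$ in probability.

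*Covariate shift.* Take $\alpha=0$, and let $\rho^{te}$ be the point mass at $(0,0)$. Then $f_{\mathcal H}=0$, and the assumptions hold with $D=3$, $q'=0$ and $E'=V_X=\gamma_X=1$. The first term in (7) is zero, but the test error tends to $2/5$.

*Target shift.* Take $\alpha=1/800$. Let the test labels $1$ and $-1$ each have probability $1/n$, and keep the law of $x$ given $y$. Then $f_{\mathcal H}(x)=f_{\rho^{te}}(x)=t_nx$ with $0\le t_n\le1/(\alpha n)$. Thus $\|f_{\mathcal H}\|\to0$, and Assumption 1 holds for large $n$. Also $1/3\le\psi\le1/\alpha$, so $D\le3$ and Assumption 6 holds with $V_Y=1$ and $\gamma_Y^2=1/\alpha$.

Both terms in (7) tend to $4\sqrt{2\alpha}/(1+\alpha)<0.2$. The test error, however, is at least

$$\sqrt{\rho_X^{te}(\{0\})}\;|\hat f(0)|\ \longrightarrow\ \frac{2\sqrt{1-2\alpha}}{5+2\alpha}>0.39 .$$

This case also applies to the incorrect-weights theorem of [Gogolashvili, 2026], which uses the first term in (7).

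## 6 Conclusion

The rates of IW-KRR follow from its first-order condition and one deviation bound. The type of shift matters only in a scalar moment estimate. Under covariate shift that estimate uses Hölder's inequality and changes the exponent $s$ to $s+q(1-s)$. Under target shift it uses conditioning on $x$ and leaves $s$ unchanged. Incorrect weights add one deterministic term to the same identity.

## References

A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. *Foundations of Computational Mathematics*, 7(3):331–368, 2007.

C. Cortes, Y. Mansour, and M. Mohri. Learning bounds for importance weighting. *Advances in Neural Information Processing Systems*, 2010.

D. D. Cox and F. O'Sullivan. Asymptotic analysis of penalized likelihood and related estimators. *Annals of Statistics*, 18(4):1676–1695, 1990.

J. Fan, Z.-C. Guo, and L. Shi. Spectral algorithms under covariate shift. arXiv:2504.12625, 2025.

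D. Gogolashvili. Importance weighting correction of regularized least-squares for covariate and target shifts. arXiv:2210.09709, original version, 2022. Cited as [G].

D. Gogolashvili. Importance weighting correction of regularized least-squares for target shift. arXiv:2210.09709, revised version, 2026.

D. Gogolashvili, M. Zecchin, M. Kanagawa, M. Kountouris, and M. Filippone. When is importance weighting correction needed for covariate shift adaptation? arXiv:2303.04020, 2023.

S.-B. Lin, X. Guo, and D.-X. Zhou. Distributed learning with regularized least squares. *Journal of Machine Learning Research*, 18(92):1–31, 2017.

R.-R. Liu and Z.-C. Guo. Learning under target shift: optimal density ratio estimation and importance-weighted regression. arXiv:2609.15785, 2026.

C. Ma, R. Pathak, and M. J. Wainwright. Optimally tackling covariate shift in RKHS-based nonparametric regression. *Annals of Statistics*, 51(2), 2023.

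J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. arXiv:2203.08564, 2022.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22(4):1679–1706, 1994.

Z. Shang and G. Cheng. Local and global asymptotic inference in smoothing spline models. *Annals of Statistics*, 41(5):2608–2638, 2013.

H. Shimodaira. Improving predictive inference under covariate shift by weighting the log-likelihood function. *Journal of Statistical Planning and Inference*, 90(2):227–244, 2000.

S. Smale and D.-X. Zhou. Learning theory estimates via integral operators and their approximations. *Constructive Approximation*, 26(2):153–172, 2007.

D. P. Woodruff. Sketching as a tool for numerical linear algebra. *Foundations and Trends in Theoretical Computer Science*, 10(1–2):1–157, 2014.

## 7 Proofs

We begin with two propositions. The first is a standard kind of exponential moment bound. We prove it so that no concentration result has to be quoted.

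**Proposition 5.** *Let $\eta_1,\dots,\eta_n$ be i.i.d. centered random elements of a separable real Hilbert space, and suppose that $c:=\sum_{m\ge2}\mathbb E\|\eta_1\|^m/m!$ is finite. Then*

$$\mathbb E\exp\|\eta_1+\dots+\eta_n\|\le e^{1+nc}.$$

*Proof.* Let $F(u)=\exp\sqrt{1+\|u\|^2}$. Fix $u,h$ and put $p(t)=\sqrt{1+\|u+th\|^2}$. Then $p\ge1$, $|p'|\le\|h\|$ and $pp''+(p')^2=\|h\|^2$. In particular $p''\ge0$, so for $t\ge0$,

$$(e^p)''=\bigl(p''+(p')^2\bigr)e^p\le\|h\|^2e^p\le\|h\|^2e^{t\|h\|}F(u).$$

Integrating twice gives

$$F(u+h)\le F(u)\Bigl(1+\frac{\langle u,h\rangle}{\sqrt{1+\|u\|^2}}+\sum_{m\ge2}\frac{\|h\|^m}{m!}\Bigr).$$

Take $u=\eta_1+\dots+\eta_{k-1}$ and $h=\eta_k$. The linear term has conditional mean zero, so each new summand multiplies $\mathbb EF$ by at most $1+c\le e^c$. Finally, $F(0)=e$ and $F(u)\ge e^{\|u\|}$. ∎

For a weight $v=d\rho'/d\rho^{tr}$, put

$$A=T'+\lambda,\qquad \ell(x)=\|A^{-1/2}K_x\|^2\le\frac1\lambda,\qquad g(f)=\int\bigl(y-f(x)\bigr)K_x\,d\rho'(x,y).$$

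For Theorems 1 and 2 we only need $v=w$, in which case $\rho'=\rho^{te}$ and $T'=T$.

**Proposition 6.** *Let $0<\varepsilon\le\sqrt\lambda$, and let $G>0$ satisfy*

$$\int v^m\ell\,d\rho^{tr}\le\tfrac12\,m!\,G^{m-1}\qquad\text{for all integers }m\ge2. \tag{8}$$

*Then, with probability at least $1-\exp\bigl(1-n\varepsilon^2/(128G)\bigr)$, every $f\in\mathcal H$ satisfies*

$$\|A^{1/2}(\hat f-f)\|\le\varepsilon\,(M+\|f\|)+2\,\|A^{-1/2}(g(f)-\lambda f)\|. \tag{9}$$

*Proof.* For $z=(x,y)$, define a linear map $\xi(z):\mathcal H\oplus\mathbb R\to\mathcal H$ of rank at most one by

$$\xi(z)(f,t)=v(z)\Bigl(\frac{ty}{M}-f(x)\Bigr)A^{-1/2}K_x ,$$

and let $\Delta=\frac1n\sum_i\xi(z_i)-\mathbb E\xi$. We show that (9) holds on the event $\|\Delta\|_{\rm HS}\le\varepsilon/2$, and then bound the probability of its complement.

**The identity.** By (2), $\Delta(\hat f,M)=A^{-1/2}(\lambda\hat f-g(\hat f))$. Since $g(\hat f)=g(f)-T'(\hat f-f)$, this says that

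$$A^{1/2}(\hat f-f)=\Delta(\hat f,M)+A^{-1/2}(g(f)-\lambda f). \tag{10}$$

Let $d$ be the norm of the left side. Then $\|\hat f\|\le\|f\|+d/\sqrt\lambda$, so on our event

$$\|\Delta(\hat f,M)\|\le\frac\varepsilon2\bigl(M+\|\hat f\|\bigr)\le\frac\varepsilon2\bigl(M+\|f\|\bigr)+\frac d2 .$$

Taking norms in (10) and subtracting $d/2$ gives (9).

**The event.** We have $\|\xi(z)\|_{\rm HS}^2=v(z)^2\ell(x)\bigl(K(x,x)+y^2/M^2\bigr)\le2v(z)^2\ell(x)$. By $\ell\le1/\lambda$ and (8),

$$\mathbb E\|\xi\|_{\rm HS}^m\le2\,(2/\lambda)^{(m-2)/2}\int v^m\ell\,d\rho^{tr}\le m!\,G\bigl(G\sqrt{2/\lambda}\bigr)^{m-2}.$$

Apply Proposition 5 in the space of Hilbert–Schmidt operators to $\eta_i=\theta(\xi(z_i)-\mathbb E\xi)$, with $\theta=\varepsilon/(32G)$. Centering multiplies the $m$th moment by at most $2^m$, and $2\theta G\sqrt{2/\lambda}\le\sqrt2/16<1/2$. Therefore

$$c\le4\theta^2G\sum_{k\ge0}\bigl(2\theta G\sqrt{2/\lambda}\bigr)^k\le8\theta^2G .$$

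Markov's inequality now gives

$$\mathbb P\bigl(\|\Delta\|_{\rm HS}>\varepsilon/2\bigr)\le\exp\Bigl(1+8n\theta^2G-\frac{n\theta\varepsilon}2\Bigr)=\exp\Bigl(1-\frac{n\varepsilon^2}{128G}\Bigr).\qquad∎$$

We always take $\varepsilon=\lambda^r$, which is at most $\sqrt\lambda$. In each theorem, the choice of $\lambda$ will give

$$n\lambda^{2r}\ge64\,G\log^2(6/\delta). \tag{11}$$

With $\tau=\log(6/\delta)$, the failure probability is then at most $e^{1-\tau^2/2}\le e^{3/2-\tau}=e^{3/2}\delta/6<\delta$.

We also note that every $f$ of the form (3) satisfies

$$\|f\|\le R,\qquad\lambda\|(T+\lambda)^{-1/2}f\|\le R\lambda^r. \tag{12}$$

Indeed, $\|T\|\le1$, and $t^{r-1/2}(t+\lambda)^{-1/2}\le(t+\lambda)^{r-1}\le\lambda^{r-1}$ for $t\ge0$.

### 7.1 Bounds for Covariate Shift

**Proof of Theorem 1.** Here $A=T+\lambda$ and $\int\ell\,d\rho_X^{te}=\mathcal N(\lambda)$. Using $\ell\le\lambda^{-q}\ell^{1-q}$, Hölder's inequality and Assumption 3,

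$$\int w^m\ell\,d\rho^{tr}\le\lambda^{-q}\int w_X^{m-1}\ell^{1-q}\,d\rho_X^{te}\le\tfrac12\,m!\,W_X^{m-2}\sigma_X^2\,\lambda^{-q}\mathcal N(\lambda)^{1-q}.$$

By Assumption 2, $\lambda^{-q}\mathcal N(\lambda)^{1-q}\le E_s^2\lambda^{-a}$. Since $E_s^2\lambda^{-a}\ge1$, condition (8) holds with

$$G=(W_X+\sigma_X^2)E_s^2\lambda^{-a},$$

and the choice of $\lambda$ gives (11).

By the definition of the projection, $y-f_{\mathcal H}(x)$ is orthogonal to $\mathcal H$ in $L^2(\rho^{te})$. Hence $g(f_{\mathcal H})=0$. Now (1), (9) and (12) give, with probability greater than $1-\delta$,

$$\|\hat f-f_{\mathcal H}\|_{\rho_X^{te}}\le\|A^{1/2}(\hat f-f_{\mathcal H})\|\le(M+R)\lambda^r+2R\lambda^r.\qquad∎$$

**Proof of Theorem 3.** The same moment estimate, applied to $(\rho',v)$, gives (8) and (11) with $G=(V_X+\gamma_X^2)E'^2\lambda^{-a'}$. So (9) holds with probability greater than $1-\delta$.

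For $f,h\in\mathcal H$,

$$\langle g(f),h\rangle=\langle f'_{\mathcal H}-f,h\rangle_{\rho'_X}\le\|f'_{\mathcal H}-f\|_{\rho'_X}\,\|A^{1/2}h\| .$$

Thus $\|A^{-1/2}g(f)\|\le\|f'_{\mathcal H}-f\|_{\rho'_X}$. Next, (4) gives $\|h\|_{\rho_X^{te}}\le\sqrt D\,\|A^{1/2}h\|$ and $A^{-1}\preceq D(T+\lambda)^{-1}$. For $f$ of the form (3), it follows from (9) and (12) that

$$\|\hat f-f\|_{\rho_X^{te}}\le\sqrt D\Bigl((M+R)\lambda^r+2\sqrt D\,R\lambda^r+2\|f'_{\mathcal H}-f\|_{\rho'_X}\Bigr).$$

Since $D\ge1$, taking $f=f_{\mathcal H}$ gives (5). Taking $f=f'_{\mathcal H}$ and using the triangle inequality gives (6). ∎

### 7.2 Bounds for Target Shift

**Proof of Theorem 2.** Conditioning on $x$ and using Assumption 4,

$$\int w^m\ell\,d\rho^{tr}=\int\ell(x)\int w_Y^{m-1}\,d\rho^{te}(y|x)\,d\rho_X^{te}(x)\le\tfrac12\,m!\,W_Y^{m-2}\sigma_Y^2\,\mathcal N(\lambda).$$

So (8) and (11) hold with $G=(W_Y+\sigma_Y^2)E_s^2\lambda^{-s}$. Again $g(f_{\mathcal H})=0$, and (1), (9) and (12) give the bound $(M+3R)\lambda^r$. ∎

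**Proof of Theorem 4.** Since $\psi=d\rho'_X/d\rho_X^{te}\ge1/D$, condition (4) holds. Hence $A^{-1}\preceq D(T+\lambda)^{-1}$ and $\int\ell\,d\rho_X^{te}\le D\mathcal N(\lambda)$. Conditioning on $x$ and using Assumption 6,

$$\int v^m\ell\,d\rho^{tr}=\int\frac{v_Y^m}{w_Y}\,\ell\,d\rho^{te}\le\tfrac12\,m!\,V_Y^{m-2}\gamma_Y^2\,D\mathcal N(\lambda).$$

So (8) and (11) hold with $G=D(V_Y+\gamma_Y^2)E_s^2\lambda^{-s}$. The passage from (9) to (5) and (6) in the proof of Theorem 3 did not use the type of shift, and it applies unchanged. ∎
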